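# Redistribution for *t*-closeness: worst-case bounds, tight up to constants for numerical attributes and branching hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract** A table satisfies *t*-closeness when the distribution of a sensitive attribute (SA) in each equivalence class (EC) is within Earth Mover's Distance $t$ of its overall distribution. The main theorem of the SABRE framework of Cao, Karras, Kalnis and Tan certifies this property, for one SA, when a bucketization cost $\mathcal U$ and a redistribution cost $\mathcal D$ add up to at most $t$. It does not say whether small ECs can pass the test. We replace $\mathcal D+\mathcal U$ by the exact worst-case distance for given bucket proportions. We then show that every table with $r$ SAs, each protected separately, can be redistributed into ECs of between $k$ and $2k-1$ tuples, with an explicit bound in place of $\mathcal D$. For numerical SAs with $m$ values, the bound is $2/k$ if $r\le2$, and $O\big(\sqrt{r\ln(2+\min\{m,k/r\})}/k\big)$ if $3\le r\le k$. We also cover $r>k$ and categorical SAs. In the worst case, no anonymization improves on these bounds by more than an absolute constant factor. For categorical SAs, this optimality assumes that the hierarchy at least doubles in width at each level.

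**Keywords** *t*-closeness · Earth Mover's Distance · Discrepancy

## 1 Introduction

A publisher of microdata usually groups the tuples into *equivalence classes* (ECs) and generalizes the *quasi-identifier* (QI) values within each. An adversary who locates a person's EC still sees its *sensitive attribute* (SA) values. The *t*-closeness model [11] limits what these reveal: their distribution must lie within distance $t$ of the distribution in the whole table. A single EC always complies, but it is useless to an analyst. One would therefore like to know how small the ECs can be.

Cao et al. [5] introduced SABRE, which collects similar SA values in *buckets* and then decides how many tuples each EC draws from each bucket. Their main theorem [5, Theorem 4] states that an EC is *t*-close if $\mathcal D+\mathcal U\le t$. Here $\mathcal U$ pays for the free choice of tuples inside buckets, and $\mathcal D$ pays for departing from the table's bucket proportions. The theorem concerns one SA, can reject safe ECs, and offers no bound on $\mathcal D$. Soria-Comas et al. [16] later proved a bound in terms of the EC size $k$. It applies to one ranked SA with distinct values, when $k$ divides the table size.

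In this paper, we first make the test of [5] exact (Theorem 1). We then give a redistribution for any table and any number $r$ of SAs in which an explicit bound takes the place of $\mathcal D$ (Theorems 2 and 3). Last, we prove lower bounds against every partition into small ECs, whether or not it uses buckets (Theorem 4).

To summarize the outcome, let the $r$ SAs share one domain. Let $T(k)$ be the least $t$ such that every table of at least $k$ tuples has a partition into ECs of sizes in $[k,2k)$ that are *t*-close on each SA separately. Put

$$\beta(k)=\min\Big\{1,\sqrt{\tfrac{\ln(1+r/k)}{k}}\Big\},\qquad \lambda(k,m)=\ln\big(2+\min\{m,k/r\}\big),$$

$$\psi(k,\nu)=\min\Big\{1,\sqrt{\tfrac{\nu}{k}},\tfrac{\nu\sqrt r}{k}\Big\}.$$

For $r\le k$ we have $\beta(k)=\Theta(\sqrt r/k)$. Table 1 gives $T(k)$. Unless we say otherwise, all hidden constants are absolute.

**Table 1** The best closeness that can be guaranteed

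| Sensitive attributes | $T(k)$ |
|---|---|
| Numerical, $r\le2$ | $\Theta(1/k)$ |
| Numerical with $m$ values, $r\ge3$ | $\Theta\big(\beta(k)\sqrt{\lambda(k,m)}\big)$ |
| Categorical, with a branching hierarchy (Sect. 3.1) of height $h$ and level widths $\nu_i$ | $\Theta\big(\beta(k)+\frac1h\sum_{i<h}\psi(k,\nu_i)\big)$ |

Thus, ECs of size $\Theta(1/t)$ are necessary and sufficient for one or two numerical SAs. For any fixed $r\ge3$ and unrestricted domain size, the worst-case requirement rises to $\Theta\big(t^{-1}\sqrt{\log(1/t)}\big)$ as $t\to0$, with constants depending on $r$.

Section 2 reviews earlier work, and Sect. 3 supplies the background. Section 4 develops the redistribution, and Sect. 5 proves the lower bounds. Section 6 discusses the scope of the results, and Sect. 7 concludes.

## 2 Related work

Li et al. [11] proposed *t*-closeness and derived the distance formulas that we use. SABRE [5] was the first scheme designed for the model. It handles a second SA by merging ECs until they comply, which leaves their size uncontrolled. Liang and Yuan [12] proved that minimizing suppression under *t*-closeness is NP-hard.

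The closest guarantee to ours is that of Soria-Comas et al. [16]. For $n$ distinct ranked values and $k\mid n$, an EC with one tuple from each of $k$ equal quantile groups is at distance at most $\frac{n-k}{2(n-1)k}$. They prove a lower bound of the same order when $k\le n/2$, and use their formula as an approximation when $k\nmid n$. With repeated values, the best achievable distance can approach $1/k$ (Theorem 4(a)), so their bound does not extend to all tables. Wang et al. [20] and Bagai et al. [1] give algorithms for several SAs. We know of no earlier tight worst-case bound on EC size in that setting.

Our methods come from discrepancy theory. Repeated halving is a standard way to construct representative samples [13], and the rate $\beta$ is that of Spencer's theorem [17]. The prefixes of two permutations can be balanced within a constant [18]. For $r$ permutations of $n$ items, Bohus [2] obtained $O(r\log n)$ by balancing short runs, and Spencer et al. [19] obtained $O(\sqrt r\log n)$. Larsen [9] showed how to make the errors of successive rounds add in squares. Our upper bounds adapt these ideas, with Rothvoss's theorem [14], to control the Earth Mover's Distance of each attribute separately.

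Our numerical lower bound uses the three cyclic orders of Newman and Nikolov [7]. It also uses a martingale that Franks [6] introduced to prove root-mean-square discrepancy $\Omega(\sqrt{\log n})$ for six permutations. That result does not bound the Earth Mover's Distance from below, since a mean absolute value can be far smaller than a root mean square. We prove a mean absolute bound that holds from three attributes on, allows arbitrary multiplicities of tuples, and has the optimal dependence on $r$. To do so, we combine Burkholder's inequality with a volume argument in the spirit of Lovász et al. [10].

## 3 Background

A table $\mathcal{DB}$ has $n$ tuples and $r$ SAs. When discussing a single SA, we write $\mathcal V=\{v_1,\dots,v_m\}$, $m\ge2$, for its domain, $d$ for its ground distance, and $P$ for its distribution in $\mathcal{DB}$. For a vector $y$ indexed by tuples and a set $C\subseteq\mathcal V$, we write $y(C)$ for the sum of $y$ over the tuples whose value is in $C$.

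### 3.1 The Earth Mover's Distance

For both kinds of SA, the Earth Mover's Distance is a weighted sum over a family of *cuts* $C\subset\mathcal V$ [11]:

$$EMD(Q,P)=\sum_C\omega_C\,|Q(C)-P(C)|.\tag{1}$$

For a *numerical* SA, $d(v_i,v_j)=|i-j|/(m-1)$. The cuts are the prefixes $\{v_1,\dots,v_i\}$, $1\le i<m$, each of weight $1/(m-1)$.

For a *categorical* SA, the values are the leaves of a hierarchy of height $h$ whose root has at least two children. The distance between two values is the height of their lowest common ancestor, divided by $h$. For $0\le i<h$, *level* $i$ is the partition $\Pi_i$ of $\mathcal V$ into the classes of the relation $d\le i/h$. Its *width* is $\nu_i=|\Pi_i|$. Each cell of each level is a cut of weight $1/(2h)$.

We call the hierarchy *branching* if $\nu_i\ge2\nu_{i+1}$ for all $i<h-1$. This holds whenever all leaves have the same depth and all internal nodes have at least two children.

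### 3.2 Analytic tools

We use four published results. Below, $\gamma_\Lambda$ is the standard Gaussian measure on a linear subspace $\Lambda$.

**Fact 1** (Rothvoss [14, Lemma 9]) There are absolute constants $\delta,\rho\in(0,1)$ and $s_0\ge2/\delta$ with the following property. Let $s\ge s_0$ and $x\in(-1,1)^s$, and let $\Lambda\subseteq\mathbb R^s$ have codimension at most $\delta s$. Let $K\subseteq\Lambda$ be closed, convex and symmetric, with $\gamma_\Lambda(K)\ge e^{-\delta s}$. Then there is $y\in K$ such that $x+y\in[-1,1]^s$ has at most $\rho s$ coordinates other than $\pm1$. Given a separation oracle for $K$, such a $y$ can be found in randomized polynomial time.

**Fact 2** (Royen [15]) Closed symmetric convex sets satisfy $\gamma_\Lambda(K\cap K')\ge\gamma_\Lambda(K)\gamma_\Lambda(K')$.

**Fact 3** (Gaussian concentration [3, Theorem 5.6]) If $Y\sim\gamma_\Lambda$ and $F$ is $L$-Lipschitz, then $\Pr[F(Y)>\mathbb EF(Y)+uL]\le e^{-u^2/2}$ for $u\ge0$.

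**Fact 4** (Burkholder [4, Theorem 3.1]) For a martingale $Z_0,\dots,Z_L$, let $S=\big(\sum_\ell(Z_\ell-Z_{\ell-1})^2\big)^{1/2}$. Then $\Pr[S>x]\le3\,\mathbb E|Z_L|/x$ for $x>0$.

## 4 Bucketization and balanced redistribution

We first determine what bucket counts guarantee, and then show how to choose them.

### 4.1 Observations and challenges

**Definition 1** (*bucket partition*) A bucket partition $\varphi$ divides a numerical domain into intervals, or a categorical domain into the leaf sets of nodes of its hierarchy. The *$\varphi$ distribution* of an EC lists the fraction $\alpha_B$ of its tuples in each bucket $B$.

Every partition produced by SABRE has this form. We define its bucketization cost as

$$\mathcal U=\sum_{B\in\varphi}\ \max_{u\in B}\sum_{v\in B}P(v)\,d(u,v).$$

This equals the cost in [5] for a numerical SA, and is at most that cost for a categorical SA. It is zero when each bucket holds one value.

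Suppose that $Q'$ has the same bucket masses as $P$. Coupling the two distributions independently within each bucket gives

$$EMD(Q',P)\le\mathcal U.\tag{2}$$

The cost $\mathcal D$ of [5] is that of transporting $(\alpha_B)$ to $(P(B))$, where a move between two different buckets is charged the largest distance between their values. Bounding $\mathcal D+\mathcal U$ by $t$ can force very large ECs.

*Example 1* Let a numerical SA have three values, each occurring $n/3$ times, with $n/3$ odd. Let $t=\frac16+\frac1{n^2}$. SABRE stops at two buckets, of $n/3$ and $2n/3$ tuples, with $\mathcal U=\frac16$. Its first attempted split produces a half with $\mathcal D=\frac2{3(n+1)}>\frac1{n^2}$. The split is refused, and the whole table becomes one EC. Yet 0-close ECs of three tuples exist.

### 4.2 What a bucketization guarantees

A cut *splits* a bucket if it contains some, but not all, of its values. By Definition 1, each cut splits at most one bucket. Let $\alpha(C)$ be the total mass of the buckets contained in $C$.

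**Theorem 1** (Exactness) *The maximum of $EMD(Q,P)$ over all distributions $Q$ with bucket masses $\alpha$ is*

$$\mathcal E(\alpha)=\sum_{C\text{ splits no bucket}}\omega_C|\alpha(C)-P(C)|+\sum_{B\in\varphi}\max_{u\in B}\sum_{C\text{ splits }B}\omega_C\big|\alpha(C)+\alpha_B\mathbf 1[u\in C]-P(C)\big|.$$

*Moreover, $\mathcal E(\alpha)\le\mathcal D+\mathcal U$. If $\alpha$ comes from an EC $\mathcal G$ and every SA value occurs at least $|\mathcal G|$ times, then some set of tuples with the bucket counts of $\mathcal G$ attains $\mathcal E(\alpha)$.*

*Proof* Write $Q=\sum_B\alpha_BQ_B$, where $Q_B$ is a distribution on $B$. In (1), a cut that splits no bucket contributes a constant. A cut that splits $B$ contributes a convex function of $Q_B$ alone. Hence each $Q_B$ can be maximized separately, and a point mass attains its maximum. This gives the formula. When every value occurs often enough, the point masses can be realized by tuples.

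Finally, the flow defining $\mathcal D$ turns any such $Q$ into a distribution with the bucket masses of $P$, at cost at most $\mathcal D$. Inequality (2) then gives $\mathcal E(\alpha)\le\mathcal D+\mathcal U$. □

*Example 2* In Example 7 of [5], $P=\frac1{18}(5,3,2,4,2,2)$, $h=2$, and $t=0.45$. The buckets are the first three and the last three values. SABRE refuses the counts $[2,1]$ because $\mathcal D+\mathcal U=\frac12$. Theorem 1 gives $\mathcal E=\frac1{18}+\frac14\big(1+\frac{10}{18}\big)=\frac49<t$, so these counts are safe.

To choose the counts, we need a bound that is easier to balance. For a numerical cut $C$, let $C^-$ be the union of the buckets contained in $C$, and $C^+$ the union of those that meet $C$. For a categorical SA, obtain $\Pi_i^\varphi$ from $\Pi_i$ by merging the cells that lie in a common bucket. These partitions become coarser as $i$ grows. Their widths satisfy $\nu_i^\varphi\le\min\{\nu_i,|\varphi|\}$.

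**Lemma 1** *For every distribution $Q$, the difference $EMD(Q,P)-\mathcal U$ is at most*

$$\frac1{m-1}\sum_C\max\big\{|(Q-P)(C^-)|,\ |(Q-P)(C^+)|\big\}\tag{3}$$

*for a numerical SA, and at most*

$$\frac1{2h}\sum_{i<h}\ \sum_{C\in\Pi_i^\varphi}|(Q-P)(C)|\tag{4}$$

*for a categorical SA. Both expressions depend on $Q$ only through its bucket masses.*

*Proof* Write $Q=\sum_BQ(B)Q_B$, choosing $Q_B$ arbitrarily if $Q(B)=0$. Put $Q'=\sum_BP(B)Q_B$. By (2), it suffices to bound $EMD(Q,Q')$.

*Numerical SA.* If $C$ splits $B$, then

$$(Q-Q')(C)=(Q-P)(C^-)+Q_B(C)\,(Q-P)(B).$$

This is a convex combination of $(Q-P)(C^-)$ and $(Q-P)(C^+)$. If $C$ splits no bucket, then $C^-=C^+=C$ and $Q'(C)=P(C)$.

*Categorical SA.* A cell $C$ that is a union of buckets has $Q'(C)=P(C)$. If the cells of a level subdivide a bucket $B$, their terms $|(Q-Q')(C)|$ add up to $|(Q-P)(B)|$. □

### 4.3 Redistribution for one or two numerical attributes

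From now on, SA $j$ has a bucket partition $\varphi_j$ of cost $\mathcal U_j$.

**Definition 2** (*excess*) A partition of $\mathcal{DB}$ has *excess at most $\varepsilon$ on SA $j$* if $\mathcal E(\alpha)\le\mathcal U_j+\varepsilon$ for the $\varphi_j$ distribution $\alpha$ of each of its ECs.

If $\mathcal U_j+\varepsilon\le t$, such a partition is *t*-close on SA $j$. It remains so under every reassignment of tuples that preserves the bucket counts. Thus $\varepsilon$ takes over the role of $\mathcal D$.

**Theorem 2** (Two attributes) *Let $\mathcal{DB}$ have at most two SAs, all numerical, and let $1\le k\le n$. For any bucket partitions, there is a partition into ECs of sizes in $[k,2k)$ with excess at most $2/k$ on each SA. If $k\mid n$, all ECs have size $k$ and the excess is at most $1/k$.*

*Proof* A single SA may be used twice, so assume there are two. Let $\kappa=\lfloor n/k\rfloor$. Sort the tuples by each SA. Divide each order into runs of $\kappa$ tuples, the last possibly shorter.

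Form a bipartite multigraph on the runs, in which each tuple joins the two runs that contain it. Its degrees are at most $\kappa$, so it has a proper edge coloring with $\kappa$ colors by König's theorem [8]. Take the color classes as ECs.

Each EC meets every full run once and the last run at most once. Among the first $i$ tuples of either order, it therefore has $i/\kappa+a_i$ tuples, where $|a_i|<1$. In particular, its size $s$ is $\lfloor n/\kappa\rfloor$ or $\lceil n/\kappa\rceil$, and both lie in $[k,2k)$. Since $s=n/\kappa+a_n$,

$$\Big|\frac{i/\kappa+a_i}{s}-\frac in\Big|=\frac{|a_i-a_n\,i/n|}{s}<\frac2k.$$

If $k\mid n$, then $a_n=0$ and $s=k$, and the bound becomes $1/k$. Now apply (3). □

For $k\mid n$, these ECs take one tuple from each quantile group of each SA. When the values are distinct, the bound of [16] therefore holds for both SAs at once.

### 4.4 Redistribution for any number of attributes

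Like SABRE, we split the table recursively into halves. We coordinate the rounding across buckets and attributes by describing a split as a vector of signs, which we reach gradually from the zero vector.

Put $A=4/\delta$ and $g(s)=\sqrt{s\ln(1+r/s)}$. The function $g$ is increasing, and $g(1)^2\ge\ln2$. Furthermore, $g(s)^2\ge r\ln2$ for $s\ge r$, and $\sqrt s=O(g(s))$ for $s\le Ar$.

Lemma 2 analyzes one round of a split, Lemma 3 a whole split, and Theorem 3 the recursion.

**Lemma 2** *Let $s,x,\Lambda$ be as in Fact 1, and let $Y\sim\gamma_\Lambda$. Let $F_1,\dots,F_r$ be seminorms with $F_j\le\|\cdot\|_1$ and $\mathbb EF_j(Y)\le\mu_j$. Then the vector $y\in\Lambda$ of Fact 1 can be chosen so that, for all $j$,*

$$F_j(y)\le2\mu_j\ \text{ if }s\ge Ar,\qquad F_j(y)\le\mu_j+O(g(s))\ \text{ if }s<Ar.$$

*Proof* If $s\ge Ar$, each set $\{F_j\le2\mu_j\}$ has measure at least $1/2$ by Markov's inequality. By Fact 2, their intersection has measure at least $2^{-r}\ge e^{-\delta s}$.

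Otherwise, put $\eta=\delta s/(8r)<1/2$ and $u=\sqrt{2\ln(1/\eta)}$. Each $F_j$ is $\sqrt s$-Lipschitz. By Fact 3, the set $\{F_j\le\mu_j+u\sqrt s\}$ has measure at least $1-\eta\ge e^{-2\eta}$. By Fact 2, the intersection has measure at least $e^{-2\eta r}\ge e^{-\delta s}$. Since $r/s>1/A$, we have $u\sqrt s=O(g(s))$.

In both cases, apply Fact 1 to the intersection. □

Fix $k$. We associate with each SA a seminorm on vectors indexed by tuples:

$$F_j(y)=\Big(\frac1{m-1}\sum_C\frac{y(C^-)^2+y(C^+)^2}{2}\Big)^{1/2}\quad\text{(numerical)},$$

$$F_j(y)=\frac1{2h}\sum_{i:\,\nu_i^\varphi\le k}\ \sum_{C\in\Pi_i^\varphi}|y(C)|\quad\text{(categorical)}.$$

Here $m$, $h$ and $\varphi$ refer to SA $j$. Both seminorms are at most $\|y\|_1$. The first comes from a positive semidefinite bilinear form, which we denote by $\langle\cdot,\cdot\rangle_j$.

**Lemma 3** *Every set $X$ of $N$ tuples has a signing $\chi\in\{-1,1\}^X$ with $|\sum_{u\in X}\chi_u|\le1$ such that, simultaneously for all $j$,*

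$$F_j(\chi)=O\Big(g(N)\sqrt{\lambda(N,|\varphi_j|)}\Big)\quad\text{(numerical)},$$

$$F_j(\chi)=O\Big(g(N)+\frac1h\sum_{i:\,\nu_i^\varphi\le k}\sqrt{\nu_i^\varphi\min\{N,r\nu_i^\varphi\}}\Big)\quad\text{(categorical)}.$$

*Proof* Start from $x=0$. Call a tuple *live* if its coordinate lies in $(-1,1)$. While there are $s\ge s_0$ live tuples, apply Lemma 2 to their coordinates and replace $x$ by $x+y$. Each round multiplies $s$ by at most $\rho$.

To define $\Lambda$ in a round, put $b=\lfloor s/(Ar)\rfloor$. We always require $\sum_uy_u=0$. If $b\ge1$, each SA adds the following equations.

- *Numerical, $b\ge|\varphi_j|$.* Require $y(B)=0$ for each bucket $B$.
- *Numerical, $b<|\varphi_j|$.* Sort the live tuples by SA $j$, and divide them into $b$ runs of at most $\lceil s/b\rceil\le2Ar+1$ tuples. Require that $y$ sum to zero on each run, and that $\langle x,y\rangle_j=0$.
- *Categorical.* Take the finest level with $\nu_i^\varphi\le b$, if there is one, and require $y(C)=0$ on each of its cells.

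There are at most $1+2br\le\delta s$ equations, so Lemma 2 applies. We will use the fact that the sum of any $a$ coordinates of $Y\sim\gamma_\Lambda$ has variance at most $a$.

Call a round *late* if $b=0$, and put $N'=\min\{N,Ar\}$. The late round with index $i=0,1,\dots$ has $s\le\rho^iN'$. Since $r/N'\ge1/A$,

$$g(\rho^iN')^2\le\rho^iN'\big(\ln(1+r/N')+i\ln(1/\rho)\big)=O\big((1+i)\rho^ig(N')^2\big).$$

Consequently,

$$\sum_{\text{late rounds}}g(s)=O(g(N)).\tag{5}$$

*Numerical SA.* While $b\ge|\varphi_j|$, the value $F_j(x)$ stays zero.

Suppose next that $1\le b<|\varphi_j|$. The live tuples with values in $C^\pm$ form some complete runs and part of at most one more. Hence $\mathbb EY(C^\pm)^2=O(r)$, and we may take $\mu_j=O(\sqrt r)$. By orthogonality,

$$F_j(x+y)^2=F_j(x)^2+F_j(y)^2\le F_j(x)^2+O(r).$$

These rounds have $Ar\le s\le\min\{N,Ar|\varphi_j|\}$, so there are $O(\lambda(N,|\varphi_j|))$ of them. They occur only if $N\ge Ar$, in which case $r=O(g(N)^2)$.

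In a late round, we take $\mu_j=\sqrt s=O(g(s))$. By (5), the late rounds together add $O(g(N))$ to $F_j(x)$.

*Categorical SA.* A level of width $\nu$ contributes nothing to $F_j(Y)$ if $\nu\le b$, that is, if $s\ge Ar\nu$. Otherwise, let $s_C$ count the live tuples in its cell $C$. Then

$$\mathbb E\sum_C|Y(C)|\le\sum_C\sqrt{s_C}\le\sqrt{s\nu}.$$

Since $s$ decreases geometrically, the sum of $\sqrt{s\nu}$ over the rounds with $s<Ar\nu$ is $O(\sqrt{\nu\min\{N,r\nu\}})$. Summing over the levels and adding (5) gives the stated bound for $x$.

At the end, $x$ sums to zero and has fewer than $s_0$ live coordinates. Round these to signs, and then flip $O(1)$ signs to bring the sum into $\{-1,0,1\}$. This changes each $F_j$ by $O(1)=O(g(N))$. □

**Theorem 3** (Balanced redistribution) *Let $\mathcal{DB}$ have $r$ SAs, each numerical or categorical, with bucket partitions $\varphi_1,\dots,\varphi_r$ as in Definition 1. Let $1\le k\le n$. There is a partition into ECs of sizes in $[k,2k)$ whose excess on each SA $j$ is*

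$$O\Big(\beta(k)\sqrt{\lambda(k,|\varphi_j|)}\Big)\quad\text{if SA }j\text{ is numerical,}$$

$$O\Big(\beta(k)+\frac1h\sum_{i<h}\psi(k,\nu_i^{\varphi_j})\Big)\quad\text{if it is categorical of height }h.$$

*The partition is obtained with $O(n\log n)$ calls to the algorithm of Fact 1.*

*Proof* Starting from $\mathcal{DB}$, split every set of at least $2k$ tuples by the signs of Lemma 3. The final sets have sizes in $[k,2k)$. There are fewer than $n$ splits, each with $O(\log n)$ rounds.

Let $\pi_X=\mathbf 1_X/|X|$. Suppose that $X$, of size $N$, is split into $X^+$ and $X^-$, and let $\sigma=\sum_u\chi_u$. Then

$$\pi_{X^\pm}-\pi_X=\pm\frac{\chi-\sigma\pi_X}{N\pm\sigma},\qquad\text{so}\qquad F_j(\pi_{X^\pm}-\pi_X)\le\frac{F_j(\chi)+1}{N-1}.$$

Fix a final EC $\mathcal G$. Let $N_0,N_1,\dots$ be the sizes of its ancestors, starting with its parent. We have $2k\le N_0<4k$ and $|N_{a+1}-2N_a|\le1$. By induction, $N_a-1\ge2^ak$ and $N_a\le2^{a+2}k$.

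For $N\ge k$, we have $g(N)\le\sqrt{N/k}\,g(k)$ and $\lambda(N,\cdot)\le\lambda(k,\cdot)+\ln(N/k)$. Hence each bound of Lemma 3 at $N_a$ is $O(2^{a/2}\sqrt{a+1})$ times its value at $k$. The series $\sum_a2^{-a/2}\sqrt{a+1}$ converges. By the triangle inequality, $F_j(\pi_{\mathcal G}-\pi_{\mathcal{DB}})$ is therefore $O(1/k)$ times the bound of Lemma 3 at $N=k$.

For a numerical SA, expression (3) is at most $\sqrt2\,F_j(\pi_{\mathcal G}-\pi_{\mathcal{DB}})$.

For a categorical SA, $F_j$ accounts for the levels of (4) with width $\nu\le k$. For these, $\sqrt{\nu\min\{k,r\nu\}}/k=\psi(k,\nu)$. Each remaining level contributes at most $1/h=\psi(k,\nu)/h$.

If $g(k)/k\le1$, then $g(k)/k=\beta(k)$, and Lemma 1 completes the proof. Otherwise $\beta(k)=1$, and the claim follows from $EMD\le1$. □

## 5 Lower bounds

We now show that the preceding rates are forced by *t*-closeness itself.

**Theorem 4** (Unavoidable distance) *Fix $k,r\ge1$ and a domain of $m\ge2$ values shared by the $r$ SAs. For each bound below and all sufficiently large $n$, there is a table of $n$ tuples, containing every value of every SA, with the following property. Every partition into ECs of at most $k$ tuples has an EC whose distance on some SA is at least:*

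- *(a) $1/k-m/n$;*
- *(b) $\Omega(\beta(k))$;*
- *(c) $\Omega\big(\frac{i+1}h\psi(k,\nu_i)\big)$, for a categorical domain and any prescribed level $i$;*
- *(d) $\Omega\big(\beta(k)\sqrt{\lambda(k,m)}\big)$, for a numerical domain and $r\ge3$.*

### 5.1 Distributions that small classes cannot approximate

A *type* is a label that carries one value for each SA. A distribution $p$ on finitely many types is *$\varepsilon$-hard* if the following holds: for every nonnegative integer vector $z$ with sum $s\in(k/2,k]$, the distributions $z/s$ and $p$ are at distance at least $\varepsilon$ on some SA.

**Lemma 4** *An $\varepsilon$-hard distribution yields the conclusion of Theorem 4 with the bound $\varepsilon/2$.*

*Proof* Take $m$ special tuples, the $i$th having value $v_i$ in every SA. Add $n-m$ tuples whose type frequencies tend to $p$. For $n>mk$, some EC contains no special tuple. Let its size be $s'$. Multiplying its type counts by $\lfloor k/s'\rfloor$ preserves its distribution and brings their sum into $(k/2,k]$. Its distance from the table is thus at least $\varepsilon-o(1)$, where the error term does not depend on the EC. □

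For a power of two $q$, let $H$ be the $q\times q$ Sylvester–Hadamard matrix. Put $\Gamma_{ab}=(1+H_{ab})/2\in\{0,1\}$. The first row of $H$ is all ones, so

$$|\det\Gamma|=2^{1-q}q^{q/2}\ge(\sqrt q/2)^q.$$

Let $W$ be a set of $M$ elements. A *test family* is a set of nonzero vectors in $\{-1,0,1\}^W$ with pairwise disjoint supports.

**Lemma 5** *There is an absolute constant $M_0$ with the following property. Suppose that $M_0\le qM\le k/2$, and that at most $M$ test families are given, each with at least $\sqrt{M/3}$ members. Then there are masses $p(w,b)\in[0,2/k]$, for $w\in W$ and $1\le b\le q$, such that for every integer vector $z$ and every $s\in(k/2,k]$, the functions*

$$f_a(w)=\sum_{b=1}^q\Gamma_{ab}\big(z(w,b)-s\,p(w,b)\big)$$

*satisfy, for each given family $\mathcal T$,*

$$\frac1{q|\mathcal T|}\sum_{a=1}^q\sum_{c\in\mathcal T}|\langle c,f_a\rangle|^{1/2}\ge\frac{q^{1/4}}{16}.\tag{6}$$

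*Proof* Put $p=2\theta/k$, where the entries of $\theta$ are independent and uniform on $[0,1]$. Then $sp=\tau\theta$, with $\tau=2s/k\in(1,2]$.

First fix $\tau$ and $\mathcal T$, and let $N=q|\mathcal T|\ge\sqrt{qM/3}$. The $N$ variables $\xi_{c,b}=\tau\sum_wc(w)\theta(w,b)$ are independent, because the supports are disjoint. Modulo 1, each variable $\pm\tau\theta(w,b)$ has density at most 2, and adding an independent variable preserves this bound. Hence $\xi$ modulo $\mathbb Z^N$ has density at most $2^N$.

Let $\hat\Gamma$ be block diagonal with $|\mathcal T|$ copies of $\Gamma$. The numbers $\langle c,f_a\rangle$ are the coordinates of $\hat\Gamma(\zeta-\xi)$ for some integer vector $\zeta$. Put $\eta=q^{1/4}/8$ and $K=\{y\in\mathbb R^N:\sum_i|y_i|^{1/2}\le N\eta\}$. Then

$$\operatorname{vol}K\le e^{2N}\Big(\int_{\mathbb R}e^{-2|y|^{1/2}/\eta}\,dy\Big)^N=(e^2\eta^2)^N.$$

If some integer $\zeta$ satisfies $\hat\Gamma(\zeta-\xi)\in K$, then $\xi$ lies in $-\hat\Gamma^{-1}K$ modulo $\mathbb Z^N$. The probability of this event is at most

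$$2^N\,\frac{(e^2\eta^2)^N}{(\sqrt q/2)^N}=\Big(\frac{e^2}{16}\Big)^N<2^{-N}.$$

Take a union bound over the families and the grid $\tau=1+i/(qM)^3$, $1\le i\le(qM)^3$. The total probability is at most $(qM)^42^{-\sqrt{qM/3}}$, which is below 1 when $M_0$ is large enough. Thus some $\theta$ makes the left side of (6) exceed $q^{1/4}/8$ for all $z$, all families and all grid points.

Moving $\tau$ to the nearest grid point changes each $\langle c,f_a\rangle$ by at most $(qM)^{-2}$. The left side of (6) then changes by at most $1/(qM)$, which is at most $1/16$ if $M_0\ge16$. □

The masses of Lemma 5 sum to at most 1. We regard the pairs $(w,b)$ as types and give the remaining mass to one *filler* type. Any SA that a construction does not use is constant on all types.

### 5.2 Proof of Theorem 4

Fix two values $v,v'$ at distance 1.

*Part (a).* Take the $m$ special tuples of Lemma 4, together with $n-m$ tuples of value $v$. The mean distance from $v$ is at most $m/n$ in the table. It is at least $1/k$ in the EC that contains $v'$. The *EMD* is at least the difference of these means.

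Part (a) also settles the remaining parts whenever the claimed bound is $O(1/k)$.

*A construction for (b) and (c).* Let $W$ be a set of $M$ values, and let $v^*$ be a further value. Suppose that $q\le r$ and $M_0\le qM\le k/2$. In SA $a\le q$, give type $(w,b)$ the value $w$ if $\Gamma_{ab}=1$, and $v^*$ otherwise. The filler has value $v^*$.

Then $f_a(w)/s$ is the error in the frequency of $w$ in SA $a$. Apply Lemma 5 to the family of unit vectors. By (6) and Jensen's inequality, for every $z$ and $s$ there is an $a$ with

$$\sum_{w\in W}|f_a(w)|\ge\frac{M\sqrt q}{256}.\tag{7}$$

*Part (b), $r\le200k$.* Part (a) covers $k=1$. Otherwise, let $q$ be the largest power of two not exceeding $\min\{r,k/2\}$. Then $q=\Omega(r)$, so $\beta(k)=O(\sqrt q/k)$. If $q<M_0$, part (a) suffices. If not, use (7) with $W=\{v\}$ and $v^*=v'$. The resulting distribution is $\sqrt q/(256k)$-hard, and Lemma 4 applies.

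*Part (b), $r>200k$.* Let $p$ be uniform on $2k$ types. Give each type the value $v$ or $v'$ in each SA, according to independent fair signs. Put

$$\ell=\min\Big\{k,\Big\lfloor\tfrac14\ln\tfrac r{3k}\Big\rfloor\Big\}\ge1.$$

Fix $z$ and one SA, with signs $\epsilon_u$. The vector $y=z/s-p$ sums to zero, so the distance on this SA is $\frac12|\sum_u\epsilon_uy_u|$.

Choose $k$ types with $z_u=0$. Each has $y_u=-1/(2k)$. Divide them into $\ell$ groups of size at least $k/(2\ell)$. A sum of $N$ fair signs has second moment $N$ and fourth moment at most $3N^2$. By the Paley–Zygmund inequality and symmetry, it is at most $-\sqrt N/2$ with probability at least $3/32$. The other $k$ types make a nonnegative contribution with probability at least $1/2$.

Hence, with probability at least $\frac12(3/32)^\ell\ge e^{-4\ell}$, the distance is at least

$$\frac1{4k}\cdot\frac\ell2\sqrt{\frac k{2\ell}}\ \ge\ \frac1{12}\sqrt{\frac\ell k}=\Omega(\beta(k)).$$

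This fails for all $r$ SAs with probability at most $\exp(-re^{-4\ell})\le e^{-3k}$. There are at most $\binom{3k}k\le8^k$ vectors $z$, and $8^ke^{-3k}<1$. So some choice of signs makes $p$ hard, and Lemma 4 applies.

*Part (c).* Again assume $k\ge2$. Put $M=\min\{\nu_i-1,\lfloor k/2\rfloor\}$, so that $M\ge\min\{\nu_i,k\}/3$. Let $q$ be the largest power of two not exceeding $\min\{r,k/(2M)\}$. Then

$$M\sqrt q=\Omega\big(\min\{M\sqrt r,\sqrt{Mk}\}\big)=\Omega\big(k\,\psi(k,\nu_i)\big).$$

If $qM<M_0$, part (a) suffices. Otherwise, choose the values in $W\cup\{v^*\}$ from distinct cells of $\Pi_i$. They lie in distinct cells of each of the levels $0,\dots,i$. By (1) and (7), the distance on some SA is at least

$$\frac{i+1}{2h}\cdot\frac{M\sqrt q}{256k}.$$

Lemma 4 gives the claim.

*Part (d).* If $m\le3$ or $k<2r$, then $\lambda(k,m)=O(1)$, and part (b) suffices. Otherwise, let $q$ be the largest power of two with $3q\le r$. Let $L$ be the largest integer with

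$$M:=3^L\le\min\{m-1,\ k/(2q)\}.$$

Then $q>r/6$, $L\ge1$ and $L=\Omega(\lambda(k,m))$. Since $\beta(k)\le\sqrt r/k$, it is enough to prove the bound $\Omega(\sqrt{qL}/k)$. By part (a), we may assume that $qM\ge M_0$.

Let $W=\mathbb Z_3^L$. For a word $u$, let $[u]$ be the set of words in $W$ that begin with $u$. Apply Lemma 5 to the families

$$\mathcal T_\ell=\{\mathbf 1_{[u0]}-\mathbf 1_{[u2]}:u\in\mathbb Z_3^{\ell-1}\},\qquad L/2<\ell\le L.$$

There are at least $L/2$ of them, and each has $3^{\ell-1}\ge\sqrt{M/3}$ members.

For $\sigma\in\mathbb Z_3$, order $W$ lexicographically with the digit order $\sigma,\sigma+1,\sigma+2$, as in [7]. Let $\operatorname{rank}_\sigma(w)\in\{0,\dots,M-1\}$ be the position of $w$. Put $J=\lfloor(m-1)/M\rfloor$, so that $J\ge(m-1)/(2M)$.

We use $3q$ SAs, indexed by pairs $(a,\sigma)$. In SA $(a,\sigma)$, type $(w,b)$ has the value $v_{1+J\operatorname{rank}_\sigma(w)}$ if $\Gamma_{ab}=1$, and $v_m$ otherwise. The filler has value $v_m$, which belongs to no cut.

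Fix $z$ with sum $s\in(k/2,k]$. Let $\mu/s$ be the largest distance between $z/s$ and $p$ over these SAs. We bound the square function of a martingale from above in terms of $\mu$, and from below by (6).

Fix $a$, and write $f_a[u]$ for the sum of $f_a$ over $[u]$. Let $R_\sigma(w)$ be the sum of $f_a$ over the words up to and including $w$ in order $\sigma$. Let $R'_\sigma(w)=R_\sigma(w)-f_a(w)$. Expectations below refer to a uniformly random $w\in W$.

For each $w$, a separate set of $J$ cuts of SA $(a,\sigma)$ has error $R_\sigma(w)/s$. Hence (1) gives $\mathbb E|R_\sigma|\le2\mu$. The values of $R'_\sigma$ are those of $R_\sigma$ with the last one replaced by zero, so $\mathbb E|R'_\sigma|\le2\mu$ as well. Therefore

$$Z=\sum_{\sigma\in\mathbb Z_3}(R_\sigma+R'_\sigma)\qquad\text{satisfies}\qquad\mathbb E|Z|\le12\mu.$$

In $Z(w)$, the term $f_a(w)$ has coefficient 3. Suppose that $w'$ first differs from $w$ at digit $\ell$. If $w'_\ell=w_\ell-1$, then $w'$ precedes $w$ in two of the orders, and $f_a(w')$ has coefficient 4. If $w'_\ell=w_\ell+1$, it precedes $w$ in one order, and the coefficient is 2. Thus

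$$Z(w)=3\sum_{w'\in W}f_a(w')+\sum_{\ell=1}^L\Delta_\ell(w),$$

where

$$\Delta_\ell(w)=f_a[w_1\cdots w_{\ell-1}(w_\ell-1)]-f_a[w_1\cdots w_{\ell-1}(w_\ell+1)].$$

The term $\Delta_\ell$ depends only on the first $\ell$ digits, and it averages to zero over $w_\ell$. So the $\Delta_\ell$ are martingale differences; they are the ones used by Franks [6]. Let $S_a=(\sum_\ell\Delta_\ell^2)^{1/2}$. By Fact 4,

$$\mathbb E\sqrt{S_a}=\int_0^\infty\Pr[S_a>u^2]\,du\le\int_0^\infty\min\Big\{1,\frac{36\mu}{u^2}\Big\}\,du=12\sqrt\mu.\tag{8}$$

On the other hand, the power mean inequality gives $\sqrt{S_a}\ge L^{-3/4}\sum_\ell|\Delta_\ell|^{1/2}$. The event $w_\ell=1$ has probability $1/3$. Conditioned on it, $\Delta_\ell=\langle c,f_a\rangle$ for a uniformly random $c\in\mathcal T_\ell$. Averaging over $a$ and using (6), we obtain

$$\frac1q\sum_{a=1}^q\mathbb E\sqrt{S_a}\ \ge\ L^{-3/4}\cdot\frac L2\cdot\frac13\cdot\frac{q^{1/4}}{16}=\frac{(qL)^{1/4}}{96}.\tag{9}$$

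By (8) and (9), $\mu\ge\sqrt{qL}/1152^2$. Since $s\le k$, the distribution $p$ is $\Omega(\sqrt{qL}/k)$-hard. Lemma 4 completes the proof. □

### 5.3 Matching the two bounds

**Corollary 1** *The quantity $T(k)$ has the orders given in Table 1.*

*Proof* For the upper bounds, apply Theorems 2 and 3 with one value per bucket, so that $\mathcal U_j=0$.

For the lower bounds, apply Theorem 4 with $2k$ in place of $k$. Doubling $k$ reduces $\beta$ and $\psi$ by at most a factor of 2, and does not reduce $\lambda$. Parts (a) and (d) give the first two rows.

For a branching hierarchy, abbreviate $\psi_i=\psi(k,\nu_i)$. The levels with $\nu_i\ge k$ form an initial segment, on which $\psi_i=1$. On the remaining levels, $\psi_{i+1}\le\psi_i/\sqrt2$. Hence $\sum_i\psi_i\le5\max_i(i+1)\psi_i$. The larger of the bounds in parts (b) and (c) gives the third row. □

## 6 Discussion

First, the term $\mathcal U$ cannot be reduced in a certificate that covers all distributions with given bucket masses. The function $\mathcal E$ of Theorem 1 is convex, and it equals $\mathcal U$ at the table's own $\varphi$ distribution. That distribution is a weighted average of those of the ECs. So every partition has an EC with $\mathcal E\ge\mathcal U$.

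Second, our results concern EC size. They give no approximation ratio for information loss, which also depends on the QI values. They do retain SABRE's freedom of choice: tuples that share a bucket in every SA may be exchanged at will, so the nearest-neighbor selection of [5] remains available. This freedom shrinks as $r$ grows.

The results can also refine an existing anonymization. Suppose that it is *t*-close and its ECs have at least $k$ tuples. Apply Theorem 2 or 3 inside each EC, with one value per bucket. All ECs then have sizes in $[k,2k)$, and no generalized QI range grows. By the triangle inequality, the closeness worsens by at most the stated excess.

Last, as in [5, Sect. 7], we protect each SA separately and make no claim about their joint distribution. The lower bounds are worst-case statements, so a particular table may admit smaller ECs. Theorems 1 and 2 have small explicit constants. Those of Theorem 3 are large, and we have not evaluated that construction experimentally.

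## 7 Conclusion and future work

We made SABRE's closeness test exact for given bucket proportions, and replaced its redistribution cost by an explicit bound for every table and any number of separately protected SAs. For numerical domains and branching hierarchies, the resulting worst-case tradeoff between closeness and EC size is optimal up to absolute constants. In particular, a second numerical SA costs nothing asymptotically, while a third costs a factor of order $\sqrt{\log(1/t)}$ on large domains.

Two questions remain. One is the exact order for hierarchies that are not branching, where our bounds differ by a factor of $O(\log(h+1))$. The other is whether the rates of Theorem 3 can be reached with practical constants by a method that also takes the QI values into account.
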